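\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Beyond the augmented van Trees inequality:\\ a $4/3$ law for the bounded normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented van Trees inequality improves minimax lower bounds by letting the prior keep mass near the ends of the parameter interval. We study the best possible prior in the model behind these bounds: a normal mean in $[-m,m]$, with unit variance and squared error loss, as $m\to\infty$. This least favourable prior has long been known to be discrete. We prove that its number of atoms is of exact order $m^{4/3}$. We also show that the minimax risk equals $1-\pi^2/(m+\kappa)^2+O(m^{-5})$, which adds two terms to the expansion of Bickel and Levit. The constant $\kappa$ is the value of a variational problem on the half-line, and $1+\pi/2<\kappa<3.86$. The best augmented van Trees bound has the same form with $1+\pi/2$ in place of $\kappa$, so augmentation recovers part, but not all, of the third-order term. Along the way we show that at distance $d$ inside the boundary the minimax estimator has an explicit form, and constant risk, up to errors $O(\exp(-cd^{2/3}))$.
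\end{abstract}

\section{Introduction}\label{sec:intro}

Many minimax lower bounds with explicit constants come from restricting a large model to a one-dimensional path. With Gaussian noise and a linear path, what remains is the estimation of a normal mean that lies in an interval \citep{ik,dlm}. The van Trees inequality \citep{vantrees,gill} bounds the risk of this problem using a prior density that vanishes at the end points. \citet{young} obtains better constants by separating the prior from an \emph{augmentation function}, which frees the prior to put more mass near the boundary; see \citet{bmz} for earlier weighted inequalities. This raises two questions. How much can be gained at the boundary, and what does the prior that gains the most look like?

Known results give two very different pictures of that prior. It has finite support for every interval \citep{ghosh}, with only two or three atoms when the interval is short \citep{cs}. On a long interval, after rescaling, it approaches the $\cos^2$ density that optimizes the van Trees inequality \citep{bickel,levit80}. Its finer structure has mainly been explored numerically \citep{kempthorne,olea}. We know of no superlinear lower bound, and no subquadratic upper bound, on its number of atoms in terms of the length of the interval.

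More attention has gone to the parallel problem in which the prior on $[-m,m]$ maximizes mutual information. There, numerical and heuristic arguments point to $m^{4/3}$ atoms \citep{zhang,mattingly,abbott}. The rigorous bounds known to us are $O(m^2)$ from above \citep{dytso} and order $m\sqrt{\log m}$ from below \citep{wang}.

In this paper we prove the $4/3$ law for squared error loss, in both directions. The same analysis identifies the gain at the boundary.

\subsection{The bounded normal mean, and outline of our contributions}

Let $X\sim N(\theta,1)$ and
\[
R(m):=\inf_{\delta}\sup_{|\theta|\le m}\E_\theta\bigl[(\delta(X)-\theta)^2\bigr].
\]
For a mean in $[-1,1]$ with Fisher information $\mathcal I=m^2$, the scaling used by \citet{young}, the minimax risk is $R(m)/m^2$. We use the following classical facts \citep[see][Chapter~4]{johnstone}. There is a unique least favourable prior $\mu_m$, and it is symmetric and finitely supported. Its Bayes rule $\delta_m$ is minimax, and the risk $r_m(\theta)$ of $\delta_m$ equals $R(m)$ on the support of $\mu_m$. Let $N(m)$ be the number of atoms of $\mu_m$.

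The van Trees inequality gives $R(m)\ge m^2/(m^2+\pi^2)$. \citet{bickel} and \citet{levit80} showed that this is correct to second order:
\begin{equation}\label{eq:bickel}
R(m)=1-\frac{\pi^2}{m^2}+o(m^{-2}).
\end{equation}
The augmented inequality \citep[Theorem~2]{young} gives
\begin{equation}\label{eq:avt}
R(m)\ge V(m):=\sup_\alpha\Biggl(\frac{\int_{-m}^m\alpha}{\int_{-m}^m\sqrt{\alpha^2+(\alpha')^2}}\Biggr)^2,
\end{equation}
where the supremum is over smooth $\alpha\not\equiv0$ with $\alpha(\pm m)=0$. Our results, for $m\to\infty$, are as follows.
\begin{enumerate}[label=(\roman*)]
\item The number of atoms satisfies $N(m)\asymp m^{4/3}$ (Theorem~\ref{thm:atoms}).
\item There is a constant $\kappa$ with $R(m)=1-\pi^2/(m+\kappa)^2+O(m^{-5})$, and $R(m)-V(m)$ is of exact order $m^{-3}$ (Theorem~\ref{thm:risk}).
\item Inside the interval, $\delta_m$ approaches an explicit rule at a stretched exponential rate in the distance from the boundary (Theorem~\ref{thm:rule}).
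\end{enumerate}

Section~\ref{sec:aug} evaluates $V(m)$. Section~\ref{sec:risk} treats the minimax estimator and its risk, and Section~\ref{sec:atoms} the number of atoms. All proofs are in the appendix. We write $\varphi_t$ for the $N(0,t)$ density, and $\varphi=\varphi_1$.

\section{The optimal augmentation}\label{sec:aug}

\citet{young} evaluates the ratio in~\eqref{eq:avt} on particular families of functions. The supremum can be found exactly.

\begin{proposition}[Best augmented van Trees bound]\label{prop:avt}
For $m>0$, let $\zeta\in(0,\pi/2)$ solve $(\pi-\zeta)/\sin\zeta=m+\pi/2$. Then
\[
V(m)=\cos^2\zeta=1-\frac{\pi^2}{(m+\pi/2+\zeta/\sin\zeta)^2}\ \ge\ 1-\frac{\pi^2}{(m+1+\pi/2)^2}.
\]
The two sides of the inequality differ by $O(m^{-5})$ as $m\to\infty$.
\end{proposition}

The proof shows that the best augmentation is dual to the Cram\'er--Rao differential inequality for the bias. That method goes back to \citet{hl}; see \citet{levit10} for related bounds in the present model. The optimizing augmentation functions fall ever more steeply to zero at $\pm m$, so the associated priors develop an atom at each end point. Their effect on the bound is to move each end point outwards by about $1+\pi/2$ standard deviations.

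\section{The minimax estimator and the minimax risk}\label{sec:risk}

To measure the true displacement of the end points, define $\omega=\omega_m>0$ and $a_m$ by
\begin{equation}\label{eq:omega}
R(m)=1-4\omega^2,\qquad \omega=\frac{\pi}{2(m+a_m)}.
\end{equation}

\begin{theorem}[The minimax estimator]\label{thm:rule}
There are constants $c,C>0$ such that, for all sufficiently large $m$ and all $x\in[-m,m]$,
\[
\bigl|\delta_m(x)-x+2\omega\tan(\omega x)\bigr|+\bigl|R(m)-r_m(x)\bigr|\le C\exp\bigl\{-c(m-|x|)^{2/3}\bigr\}.
\]
\end{theorem}

The two ends of the interval therefore almost decouple, and each is described by a problem on a half-line. Define
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{\nu}\biggl\{2\chi(0)-\int_{-\infty}^0(\chi')^2-\int_0^\infty(\chi'-1)^2\biggr\},\qquad \chi:=\sqrt{\nu*\varphi},
\end{equation}
where $\nu$ ranges over nonzero positive measures on $[0,\infty)$ for which $\nu*\varphi$ is finite.

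\begin{theorem}[The minimax risk]\label{thm:risk}
The supremum in~\eqref{eq:kappa} is attained, and
\[
1+\frac\pi2<\kappa\le\frac89\sqrt{6\pi}<3.86 .
\]
As $m\to\infty$ we have $a_m=\kappa+O(m^{-2})$, and so
\[
R(m)=1-\frac{\pi^2}{(m+\kappa)^2}+O(m^{-5})=1-\frac{\pi^2}{m^2}+\frac{2\pi^2\kappa}{m^3}-\frac{3\pi^2\kappa^2}{m^4}+O(m^{-5}).
\]
\end{theorem}

The classical van Trees bound has no term of order $m^{-3}$. The best augmented bound captures the fraction $(1+\pi/2)/\kappa$ of this term, which lies strictly between $0.66$ and $1$.

\section{Counting the atoms of the least favourable prior}\label{sec:atoms}

The following is our main result.

\begin{theorem}[The $4/3$ law]\label{thm:atoms}
There are constants $c,C>0$ such that, for all sufficiently large $m$,
\[
c\,m^{4/3}\le N(m)\le C\,m^{4/3}.
\]
For these $m$, every $\theta\in[-m,m]$ lies within $C(1+m-|\theta|)^{-1/3}$ of an atom of $\mu_m$.
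\end{theorem}

Here is an informal explanation of the exponent. Atoms with spacing $2\pi/\xi$ produce a ripple of relative size about $e^{-\xi^2/2}$ in the marginal density of $X$, and a ripple of size about $e^{-\xi^2}$ in the risk. If the spacing is constant, the risk is smallest at the atoms, whereas it must be largest there. If instead the ripple in the risk decays like $e^{-bx}$, Gaussian smoothing displaces it by $b$. Its maxima then fall on the atoms when $b\xi$ is an odd multiple of $\pi$. Since $b=(\xi^2)'$, this makes $\xi^3$ grow linearly with the distance from the boundary, provided that the multiple stays bounded.

The proof assumes no regular spacing. It uses weighted energy estimates, in the spirit of those of Agmon and Carleman, to show that $b\xi$ cannot be an even multiple of $\pi$ when $b$ is small. Excluding $b\xi=0$ forces decay, which gives Theorem~\ref{thm:rule} and the lower bound on $N(m)$. Excluding a large even multiple stops the decay from accelerating. A separate comparison rules out exponential decay, and the upper bound follows.

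Two auxiliary ideas are borrowed. That a very flat marginal density needs many atoms is the approach of \citet{wang}. Bounding the number of atoms through variation diminution and the zeros of an entire function follows \citet{dytso}; see also \citet{yagli}.

\section{Discussion}

Augmentation accounts for the mass at the end points, but the least favourable prior is discrete throughout the interval. Its atoms become denser towards the centre, while their effect on the estimator and its risk fades rapidly. This is why a single constant describes the boundary to the accuracy of Theorem~\ref{thm:risk}.

We have no closed form for $\kappa$, and the constants in Theorem~\ref{thm:atoms} are not explicit. Taking $b\xi=\pi$ in the informal argument suggests that $N(m)/m^{4/3}\to\frac32\{3/(16\pi^2)\}^{1/3}\approx0.40$. We do not prove this. Our theorems concern squared error loss in one dimension; other losses and higher dimensions are natural next cases.

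\appendix

\section{Proofs of results}

Constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $m$ and may change from line to line.

\subsection{Proof of Proposition~\ref{prop:avt}}

\begin{proof}
Put $q=\cos\zeta$. Since $\int_0^{\pi/2}(1-q\cos\vartheta)^{-1}d\vartheta=(\pi-\zeta)/\sin\zeta$, the relation $dt=q\cos\vartheta\,(1-q\cos\vartheta)^{-1}d\vartheta$ parametrizes $t\in[-m,m]$ by $\vartheta\in[-\pi/2,\pi/2]$. The function $\beta(t)=-q\sin\vartheta$ satisfies $1+\beta'=q\cos\vartheta$. For absolutely continuous $\alpha$,
\[
\int\alpha=\int\{(1+\beta')\alpha+\beta\alpha'\}+q\{\alpha(m)+\alpha(-m)\}\le q\biggl\{\int\sqrt{\alpha^2+(\alpha')^2}+\alpha(m)+\alpha(-m)\biggr\}.
\]
Hence $V(m)\le q^2$. Equality holds in the display for $\alpha=(1-q\cos\vartheta)^{-1}$, because then $\alpha'=-\alpha\tan\vartheta$. Now bring this function down to zero on shrinking neighbourhoods of $\pm m$, and smooth it. In the limit this adds $\alpha(m)+\alpha(-m)$ to the denominator in~\eqref{eq:avt}, so $V(m)=q^2$. The remaining claims follow from $\pi/\sin\zeta=m+\pi/2+\zeta/\sin\zeta$ and $1\le\zeta/\sin\zeta=1+O(m^{-2})$.
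\end{proof}

\subsection{Notation and preliminary bounds}

Translate the parameter interval to $I=[0,2m]$, and put $d(x)=\dist(x,\R\setminus I)$ and $a=a_m$. Let $\mu$ be the multiple of the least favourable prior for which $(\mu*\varphi)(m)=\omega^{-2}$. Define
\[
p=\mu*\varphi,\qquad\psi=\sqrt p,\qquad u=-4\Bigl(\frac{\psi''}{\psi}+\omega^2\Bigr),\qquad F=u*\varphi,\qquad S(x)=\frac{\sin\{\omega(x+a)\}}{\omega}.
\]
With $g=p'/p$ we have $\delta_m(x)=x+g(x)$ and $g^2+2g'=4\psi''/\psi$. Stein's identity gives $r_m=R(m)-F$, so
\begin{equation}\label{eq:kkt}
F\ge0\ \text{ on }I,\qquad F=0\ \text{ on }\supp\mu.
\end{equation}

\begin{lemma}\label{lem:apriori}
For all large $m$:
\begin{enumerate}[label=(\roman*)]
\item $1+\pi/2\le a\le\frac89\sqrt{6\pi}+o(1)$.
\item $\psi\asymp1+d$ on $I$. On $\R$ we have $|\psi(x)-\psi(x')|\lesssim1+|x-x'|$, $|\psi'|\lesssim(1+d)^{1/3}$ and $\mu([x,x+1])\lesssim(1+d(x))^2$.
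\item $|u|\lesssim(1+d)^{-1/3}$ on $I$. On $\R$ we have $|u(x)|\lesssim1+\dist(x,I)^2$, and $u(x)\le-2$ if $\dist(x,I)\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound on $a$ follows from~\eqref{eq:avt} and Proposition~\ref{prop:avt}. In particular $S>0$ on $I$. Write $\psi=S\rho$ on $I$, and let $T=S'(0)/S(0)=\omega\cot(\omega a)\le1/a$. From $\int F\,d\mu=0$ and symmetry, $\int_{-\infty}^m\{(\psi')^2-\omega^2\psi^2\}=0$. Integration by parts turns this into
\begin{equation}\label{eq:ground}
\int_0^mS^2(\rho')^2+\int_{-\infty}^0\{(\psi')^2-\omega^2\psi^2\}=T\psi(0)^2.
\end{equation}
For $x\le0$ we have $\psi(x)\le\psi(0)e^{-x^2/4}$. Integrating by parts gives $\int_{-\infty}^0\psi'e^{-x^2/12}\ge\frac34\psi(0)$, so by the Cauchy--Schwarz inequality $\int_{-\infty}^0(\psi')^2\ge9\psi(0)^2/(8\sqrt{6\pi})$. Since $\omega\to0$, this proves (i). It also shows that the second integral in~\eqref{eq:ground} is at least $\psi(0)^2/4$ for large $m$.

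Next, $\int_0^mS^{-2}=T$ and $TS(0)\le1$. So for $x\in[0,m]$,
\[
\{\rho(x)-\rho(0)\}^2\le T\bigl(T-\tfrac14\bigr)S(0)^2\rho(0)^2\le(1-a/4)\rho(0)^2\le0.36\,\rho(0)^2.
\]
As $\rho(m)=1$, we get $\rho\asymp1$ and $\psi\asymp1+d$ on $I$. The bound on $\mu$ follows. By~\eqref{eq:ground}, $\int_x^{x+1}(\psi')^2\lesssim1$ for all $x$, which bounds the increments of $\psi$.

On $I$ we now have $|p^{(j)}|\lesssim p$ for $j\le3$, so $g,g',g''$ are bounded there. For $x<0$ the posterior distribution is stochastically smaller than at $x=0$. Since $x+g$ and $1+g'$ are its mean and variance, $|x|\le g\le|x|+C$ and $-1\le g'\le C$. By symmetry this proves the bounds on $u$ outside $I$, and it gives $|\psi''|\lesssim1+d$ on $\R$. Together with $\int_x^{x+1}(\psi')^2\lesssim1$ this yields $|\psi'|^3\lesssim1+d$. Thus $|g|\lesssim(1+d)^{-2/3}$ on $I$. As $g''$ is bounded, $|g'|\lesssim(1+d)^{-1/3}$, which completes (iii).
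\end{proof}

A \emph{half-line solution} is a positive measure $\mu$ on $I=[0,\infty)$ that satisfies~\eqref{eq:kkt} and Lemma~\ref{lem:apriori}(ii)--(iii), with $p,\psi,u,F$ defined as above and $\omega=0$. In both settings $u$ is real analytic and not identically zero.

We will compare $\mu$ with smooth densities. If $\psi_0''+\omega^2\psi_0=0$, put
\begin{equation}\label{eq:mu0}
\mu_0=\psi_0^2-\frac{e^{2\omega^2}-1}{4\omega^2}(\psi_0^2)'',
\end{equation}
where the fraction is $1/2$ if $\omega=0$. Then $\mu_0*\varphi=\psi_0^2$, and $|\mu_0-\psi_0^2|+|\mu_0''|\lesssim(\psi_0')^2+\omega^2\psi_0^2$. The last expression is constant.

\begin{lemma}\label{lem:disc}
Let $\sigma=\mu-\mu_0$, where $\mu$ is a positive measure of polynomial growth and $\mu_0$ is a function with $|\mu_0(y)|\lesssim1+y^2$. If $T\ge1$ and $\int|\sigma*\varphi|e^{-y^2/2}dy\le e^{-4T^2}$, then $|\int_Ae^{-y^2/4}d\sigma|\lesssim1/T$ for every interval $A\subset[-1,1]$.
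\end{lemma}

\begin{proof}
A Gaussian integral gives
\[
\int e^{-i\eta y-y^2/4}\,d\sigma(y)=\sqrt2\,e^{\eta^2}\int(\sigma*\varphi)(y)\,e^{-2i\eta y-y^2/2}\,dy,
\]
which is $O(e^{-3T^2})$ for $|\eta|\le T$. Selberg's functions \citep{vaaler} satisfy $k_-\le\ind_A\le k_+$ and $\int(k_+-k_-)\lesssim1/T$, and their Fourier transforms are supported in $[-T,T]$. Hence $|\int k_\pm e^{-y^2/4}d\sigma|\lesssim Te^{-3T^2}$. The claim follows because $\mu\ge0$ and $\mu_0e^{-y^2/4}$ is bounded.
\end{proof}

\subsection{Forbidden rates of decay}

Fix $x_0\in I$, $b\ge0$ and $\xi,\ell\ge1$. We use the coordinate $y=x-x_0$, and put
\[
\gamma=\ell^{-2},\qquad\|g\|_c^2=\int g(y)^2e^{by-c\gamma y^2}\,dy.
\]
The symbol $\|\cdot\|$ denotes the unweighted $L^2$ norm. The condition
\begin{equation}\label{eq:D}
D^{-1}e^{-\xi^2}\le\|u\|_1^2\le\|u\|_{1/8}^2\le De^{-\xi^2}
\end{equation}
says that $u^2e^{by}$ has mass about $e^{-\xi^2}$ within distance $\ell$ of $x_0$, and does not grow quickly further out.

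\begin{lemma}\label{lem:key}
For no fixed $D$ does~\eqref{eq:D} hold along a sequence of either of the following kinds.
\begin{enumerate}[label=(\alph*)]
\item The measures $\mu$ are as in Lemma~\ref{lem:apriori}, and for some $\eps\to0$,
\[
\ell=\xi/\eps,\qquad\xi\ge\eps^{-10},\qquad d(x_0)\ge\ell^2,\qquad b\le\eps^2,\qquad b\xi\in2\pi\Z.
\]
\item The measure $\mu$ is a fixed half-line solution with $\psi(x)=x+a+O(e^{-cx^{2/3}})$ for $x\ge0$, where $a>1$. Also
\[
x_0\to\infty,\qquad b\gtrsim1,\qquad\ell^2/x_0\to\infty,\qquad\ell\le x_0^{5/8},\qquad x_0\lesssim\xi^2\le bx_0+\gamma x_0^2/8,
\]
and either $b$ is bounded or $\ell=x_0^{5/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose otherwise, and put $E=\|u\|_1^2\asymp e^{-\xi^2}$. Divide $\mu$ by $p(x_0)$, which changes neither $u$ nor $F$. In both cases $\ell\lesssim\xi^{5/4}$, $\ell\le d(x_0)^{5/8}$ and $\omega\ell\to0$. Lemma~\ref{lem:apriori} gives
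\begin{equation}\label{eq:flat}
|\psi-1|\lesssim\frac{1+|y|}{d(x_0)},\qquad\ell|\psi'|=o(1)\Bigl(1+\frac{|y|}\ell\Bigr),\qquad\mu([y,y+1])+\sum_{j=0}^2|F^{(j)}(y)|\lesssim1+y^2.
\end{equation}

\emph{Step 1: linearization.} By the Gaussian Poincar\'e inequality, every $g$ with $\|g\|_{1/6}<\infty$ has an antiderivative of norm at most $C\ell\|g\|_{1/6}$. Factor $\partial^2+\omega^2=(\partial-i\omega)(\partial+i\omega)$, apply this fact twice and take real parts. We obtain $h$ with
\[
h''+\omega^2h=-u\psi/4,\qquad\|h\|_{1/6}+\ell\|h'\|_{1/6}\lesssim\ell^2\|u\psi\|_{1/6}\lesssim\ell^2\sqrt E.
\]
Then $\psi_0=\psi-h$ solves $\psi_0''+\omega^2\psi_0=0$. Define $\mu_0$ by~\eqref{eq:mu0}.

In case (a), $h=o(1)$ at some point of $[0,1]$ and at some point of $[\xi\ell,\xi\ell+1]$. Since $\xi\ell=o(d(x_0))$, we have $\psi_0=1+o(1)$ at both points, and $\omega\xi\ell\to0$. Thus $\psi_0(0)=1+o(1)$ and $\psi_0'(0)=o(1/(\xi\ell))$. We set $B=[-3\xi\ell,3\xi\ell]$.

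In case (b), $\psi_0$ is affine. Comparison on $[0,1]$ shows that its coefficients are within $O(e^{-cx_0^{2/3}})$ of those of $1+y/(x_0+a)$. We set $B=[-x_0,\infty)$. Since $a>1$, we have $\mu_0=\psi_0^2-(\psi_0')^2\gtrsim(x_0+y+1)^2/x_0^2$ on $B$.

In both cases $\psi_0(0)=1+o(1)$ and $(\psi_0')^2+\omega^2\psi_0^2=o(\gamma)$, and
\begin{equation}\label{eq:B}
F\ge0\ \text{ and }\ \mu_0\gtrsim e^{-\gamma y^2/12}\ \text{ on }B,\qquad\int_{\R\setminus B}(1+y^4)e^{by-\gamma y^2/4}\,dy\lesssim E.
\end{equation}
For the integral, in case (a) use $b|y|\le\eps\gamma y^2$ and $\gamma y^2\ge9\xi^2$ off $B$. In case (b) use $\gamma x_0^2\ge x_0^{3/4}$ and the upper bound on $\xi^2$.

Put $\sigma=\mu-\mu_0$, $v_t=\sigma*\varphi_t$ and $v=v_1$. Then $|\sigma|([y,y+1])\lesssim1+y^2$, and
\[
v=h(\psi+\psi_0),\qquad v''=-\tfrac12up-2\omega^2v+2h'(\psi'+\psi_0').
\]
With~\eqref{eq:D} and~\eqref{eq:flat} this gives
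\begin{equation}\label{eq:lin}
\|v\|_{1/5}\lesssim\ell^2\sqrt E,\qquad\|u+2v''\|_{1/5}=o(\sqrt E).
\end{equation}

\emph{Step 2: two Gaussian identities.} For $w=e^{by-c\gamma y^2}$ and $t=1/(1+2c\gamma)$, completing the square gives
\begin{equation}\label{eq:pair}
\int wF\,d\sigma=\int u(y)\,\widetilde w(y)\,v_t\bigl(t(y+b)\bigr)\,dy,\qquad\widetilde w(y)=\sqrt t\,e^{t(by-c\gamma y^2+b^2/2)}.
\end{equation}
Let $H=\partial^2+by+\xi^2$, a self-adjoint operator on $L^2(\R)$, and let $A=e^{(\xi^2+by)/4}$. For $r>0$ and $g$ with Gaussian decay,
\[
e^{rH/2}g=e^{b^2r^3/96}A^r\{\varphi_r*(A^rg)\}.
\]
This is the formula of \citet{avron} in imaginary time. It can be checked against the generalized eigenfunctions of $H$, on which it is the Feynman--Kac formula. Completing the square again,
\begin{equation}\label{eq:transfer}
e^{rH/2}\bigl[g\,e^{(by-c\gamma y^2)/2}\bigr](z)=\Omega(\theta)\,(g*\varphi_{kr})(\theta),
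\end{equation}
where $k=1/(1+c\gamma r)$, $\theta=k\{z+br(2+r)/4\}$ and
\[
\Omega(\theta)=\sqrt k\,\exp\biggl\{\frac{r\xi^2}2-\frac{b^2(3r+6r^2+2r^3)}{24}+\frac{(1+r)b\theta-c\gamma\theta^2}{2k}\biggr\}.
\]
By inversion,~\eqref{eq:transfer} also holds for $g=v^{(j)}$ and $-1<kr<0$, with $g*\varphi_{kr}$ read as $v^{(j)}_{1+kr}$.

Let $\Lambda$ denote any factor of the form $C\exp\{C\gamma(\xi^2+b^2)\}$. A term $O(\gamma b|\theta|)$ in an exponent can be absorbed into a small multiple of $\gamma\theta^2$ at the cost of such a factor. Choose $r=r_-=-1+O(\gamma)$ so that $1+kr=\gamma$. Since $|v_\gamma^{(j)}(\theta)|\lesssim\ell^C(1+\theta^2)$, we get
\begin{equation}\label{eq:back}
\bigl\|e^{r_-H/2}\bigl[v^{(j)}e^{(by-c\gamma y^2)/2}\bigr]\bigr\|\le\Lambda\ell^Ce^{-b^2/24}\sqrt E,\qquad j\in\{0,2\},\ c\in\{\tfrac15,1\}.
\end{equation}

\emph{Step 3: $F$ is quadratically small.} Take $c=1/4$ in~\eqref{eq:pair}, so that $1-t=O(\gamma)$. By the spectral theorem, $r\mapsto\log\|e^{rH/2}g\|$ is convex. Apply this to $g=ve^{(by-\gamma y^2/5)/2}$, interpolating between~\eqref{eq:lin} at $r=0$ and~\eqref{eq:back} at $r=r_-$. At the value $r=O(\gamma)$ for which $1+kr=t$, formula~\eqref{eq:transfer} then gives $\|v_t\|_{1/4}\le\Lambda\ell^2\sqrt E$.

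By~\eqref{eq:kkt}, $\int wF\,d\mu=0$. So~\eqref{eq:pair} and the Cauchy--Schwarz inequality give
\[
\int wF\mu_0=-\int wF\,d\sigma\le\Lambda\|u\|_{1/8}\|v_t\|_{1/4}\le\Lambda\ell^2E.
\]
Using~\eqref{eq:B}, we conclude that
\begin{equation}\label{eq:Fsmall}
\int|F|\,e^{by-\gamma y^2/3}\,dy\le\Lambda\ell^2E.
\end{equation}

\emph{Step 4: $u$ oscillates at frequency $\xi$.} Let
\[
f=u\,e^{(by-\gamma y^2)/2},\qquad f_*=-2v''e^{(by-\gamma y^2)/2},
\]
so that $\|f\|^2=E$ and $\|f-f_*\|=o(\sqrt E)$. Apply~\eqref{eq:transfer} to $g=u$, with $c=1$ and $r=r_+=1+O(\gamma)$ chosen so that $kr=1+\gamma$. Then $g*\varphi_{kr}=F*\varphi_\gamma$. Minkowski's inequality,~\eqref{eq:Fsmall} and~\eqref{eq:back} give
\begin{equation}\label{eq:twosided}
\|e^{r_+H/2}f\|+\|e^{r_-H/2}f_*\|\le\Lambda\ell^Ce^{-b^2/24}\sqrt E.
\end{equation}
Now $\|f\|\le\|\ind_{\{H\ge0\}}f\|+\|\ind_{\{H<0\}}f_*\|+o(\sqrt E)$, so $e^{b^2/24}\le\Lambda\ell^C$.

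In case (b) we have $\gamma\xi^2\le2bx_0/\ell^2=o(b)$, and it follows that $b^2\lesssim\log\ell$. Then $bx_0/\ell^2\to0$, under either alternative at the end of (b). So in case (b), and directly in case (a),
\begin{equation}\label{eq:sizes}
b^2\lesssim\log\xi,\qquad\xi=o(\ell),\qquad\Lambda=O(1).
\end{equation}
Put $M=\log^2\xi$ and $f_1=\ind_{\{|H|\le M\}}f$. By~\eqref{eq:twosided}, $\|f-f_1\|=o(\sqrt E)$. Splitting the spectrum at $\pm M$ also gives
\begin{equation}\label{eq:short}
\|e^{rH/2}f_*-f\|=o(\sqrt E)\qquad\text{for }-C\gamma\le r\le0.
\end{equation}

Let $Q\to\infty$ sufficiently slowly. Let $\chi(y)=\chi_1(y/(Q\ell))$, where $\chi_1$ is smooth, equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$. By~\eqref{eq:D}, $\|f-\chi f_1\|=o(\sqrt E)$. Moreover
\[
(\partial^2+\xi^2)(\chi f_1)=\chi Hf_1-by\chi f_1+2(\chi'f_1)'-\chi''f_1.
\]
Take Fourier transforms, with frequency variable $\eta$. For $\Delta\le\xi^2$, the part of $\chi f_1$ on $\{|\eta^2-\xi^2|\ge\Delta\}$ has norm $O\{(M+bQ\ell)\sqrt E/\Delta\}$. This is $o(\sqrt E)$ if we take $\Delta=\xi$ in case (a) and $\Delta=\xi^{3/2}$ in case (b). Let $\nu$ be the probability measure with density proportional to $|\hat f|^2$. We have shown that, with $\nu$-probability tending to one,
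\begin{equation}\label{eq:freq}
\bigl||\eta|-\xi\bigr|\le1\ \text{ in case (a)},\qquad\bigl||\eta|-\xi\bigr|\le\sqrt\xi\ \text{ in case (b)}.
\end{equation}

\emph{Step 5: translating the prior.} From now on $w=e^{by-\gamma y^2}$ and $t=1/(1+2\gamma)$. Define
\[
J(s)=\int(wF)(y+s)\,d\mu(y).
\]
We claim that, uniformly over $s$ with $|s|\le b+1$ and $bs\ge-1$,
\begin{equation}\label{eq:J}
J''(s)=-\frac E2\,e^{bs/2}\biggl\{\int\cos\{\eta(b-s)\}\,d\nu(\eta)+o(1)\biggr\}.
\end{equation}
Indeed, applying~\eqref{eq:pair} to a translate of $\sigma$,
\[
J''(s)=\int(wF)(y)\,\mu_0''(y-s)\,dy+\int u(y)\,\widetilde w(y)\,v_t''\bigl(t(y+b)-s\bigr)\,dy.
\]
The first term is $o(E)$, by~\eqref{eq:Fsmall} and $\mu_0''=o(\gamma)$. In the second, substitute~\eqref{eq:transfer} with $c=1$ and $1+kr=t$. It becomes
\[
-\frac12e^{bs/2}\int f(y)\,e^{\tau(y)}\,(e^{rH/2}f_*)(z(y))\,dy,
\]
where $z$ is affine and
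\begin{gather*}
z(y)=y+b-s+O\{\gamma(1+b+|y|)\},\\
|\tau(y)|\lesssim\gamma\{\xi^2+(1+b)^2+(1+b)|y|\}+\gamma^2y^2=o(1)(1+\gamma y^2).
\end{gather*}

We make three replacements, each of which changes this integral by $o(E)$. By~\eqref{eq:D} we may drop $e^\tau$. By~\eqref{eq:short} we may replace $e^{rH/2}f_*$ by $f$. Finally we may replace $z(y)$ by $y+b-s$. To see this, restrict $f$ to frequencies $|\eta|\le2\xi$ and multiply by $\chi$. The result is within $o(\sqrt E)$ of $f$, is supported in $|y|\le2Q\ell$, and has derivative of norm $O(\xi\sqrt E)$. On that range the displacement is $O(Q/\ell)=o(1/\xi)$. What remains is $\int f(y)f(y+b-s)\,dy$, which proves~\eqref{eq:J}.

\emph{Step 6: the contradiction in case (a).} Since $b\xi\in2\pi\Z$ and $b\to0$, equations~\eqref{eq:freq} and~\eqref{eq:J} give $J''(0)=-\{1/2+o(1)\}E$. On the other hand, by~\eqref{eq:kkt}, $wF$ has a local minimum at every point of $\supp\mu$ in the interior of $I$. The end points of $I$ have $|y|\ge\ell^2$, and contribute $o(E)$. So $J''(0)\ge-o(E)$, a contradiction.

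\emph{Step 7: the contradiction in case (b).} Fix a large multiple $K$ of $2\pi$. For $s_0\in\{0,b\}$, let $\bar J(s_0)$ be the average of $J$ over $[s_0-K/\xi,s_0+K/\xi]$, and put $j(x)=2\xi^2J(s_0+x/\xi)/E$. Integrating~\eqref{eq:J} twice and using~\eqref{eq:freq}, we find for $|x|\le K$ that
\[
\frac{j(x)+j(-x)}2=j(0)-e^{bs_0/2}\{\alpha(1-\cos x)+o(1)\},\qquad\alpha=\int\cos\{\eta(b-s_0)\}\,d\nu(\eta).
\]
For $s_0=0$ we have $j(0)=0$ and $|\alpha|\le1$. For $s_0=b$ we have $\alpha=1$, and $j(\pm\pi)\ge0$ because $J\ge0$ on $[0,\infty)$. In that case $j(0)\ge\{2-o(1)\}e^{b^2/2}$. Therefore
\begin{equation}\label{eq:means}
\bar J(0)\le\{1+o(1)\}\frac E{2\xi^2},\qquad\bar J(b)\ge\{1-o(1)\}e^{b^2/2}\frac E{2\xi^2}.
\end{equation}

We now show that these averages are nearly equal. We have
\[
\bar J(s_0)=\int(wF)(y)\,\frac\xi{2K}\,\mu\Bigl(\Bigl[y-s_0-\frac K\xi,\;y-s_0+\frac K\xi\Bigr]\Bigr)\,dy.
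\]
By~\eqref{eq:Fsmall}, the range $|y|>\ell\log\xi$ contributes $o(E/\xi^2)$. For $|y|\le2\ell\log\xi$ we have $F\ge0$ and $\mu_0=1+o(1)$. On that range $b|y|=o(\xi^2)$, so~\eqref{eq:lin} gives $\int|v(y+z)|e^{-z^2/2}dz\le e^{-\xi^2/4}$. Lemma~\ref{lem:disc}, with $T=\xi/4$, now yields
\[
\bar J(s_0)=\{1+O(1/K)+o(1)\}\int_{|y|\le\ell\log\xi}wF+o(E/\xi^2),\qquad s_0\in\{0,b\}.
\]
Since $b\gtrsim1$, this contradicts~\eqref{eq:means} when $K$ is large.
\end{proof}

We restate case (a) as a minimum principle. For $\eps>0$ and $\lambda\in\{0,3\pi,6\pi,\dots\}$, let $\xi_\lambda(x)$ be the unique $\xi>0$ such that
\begin{equation}\label{eq:level}
\int_{|y|\le\xi/\eps}u(x+y)^2\exp\bigl\{(\xi^3+\lambda y)_+^{2/3}\bigr\}\,dy=1.
\end{equation}
The left side increases strictly from $0$ to $\infty$ with $\xi$, so $\xi_\lambda$ is well defined and continuous. Put $G_\lambda(x)=\xi_\lambda(x)^3-\lambda x$.

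\begin{lemma}\label{lem:descent}
There is $\eps\in(0,1/20)$ such that the following holds for all large $m$, with $c_0=\eps^2/200$. If $\xi=\xi_\lambda(x_0)$ satisfies $\xi\ge\max(\eps^{-10},\lambda/\eps^2)$ and $d(x_0)\ge\xi^2/\eps^2$, then for some $|y|\le5\xi^2/\eps$,
\[
G_\lambda(x_0+y)\le G_\lambda(x_0)-c_0(\xi+y^2/\xi).
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\eps\to0$. Put $\ell=\xi/\eps$ and $b=2\lambda/(3\xi)$. These satisfy the conditions of Lemma~\ref{lem:key}(a), so it suffices to verify~\eqref{eq:D}. By concavity, $(\xi^3+\lambda y)^{2/3}\le\xi^2+by$ for $|y|\le\ell$. Hence~\eqref{eq:level} gives $\|u\|_1^2\ge e^{-1-\xi^2}$.

For $|y|\le5\xi\ell$ we have $\lambda|y|\le5\eps\xi^3$, and the failure of the conclusion implies
\[
\xi_\lambda(x_0+y)^2\ge\xi_y^2:=(\xi^3+\lambda y)^{2/3}-1-\gamma y^2/100\ \ge\ \xi^2/2.
\]
So the integral in~\eqref{eq:level}, centred at $x_0+y$ and with $\xi_y$ in place of $\xi$, is at most one. Since $b\ell\le\eps\xi$, Taylor's theorem gives, for $|z|\le\ell/2$,
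\[
(\xi_y^3+\lambda z)^{2/3}=\xi^2+b(y+z)-1-\gamma y^2/100+o(1)(1+\gamma y^2).
\]
Thus the integral of $u^2e^{by}$ over the interval of length $\ell$ centred at $y$ is at most $\exp(-\xi^2+2+\gamma y^2/50)$. Summing over such intervals, the range $|y|\le5\xi\ell$ contributes $O(e^{-\xi^2})$ to $\|u\|_{1/8}^2$. Outside this range $e^{by-\gamma y^2/8}\le e^{-\gamma y^2/10}$ and $|u|\lesssim1+y^2$, so the contribution is $O(e^{-2\xi^2})$.
\end{proof}

From now on $\eps$ and $c_0$ are fixed as in Lemma~\ref{lem:descent}.

\subsection{Proof of Theorem~\ref{thm:rule}}

\begin{proof}
Take $\lambda=0$. By Lemma~\ref{lem:apriori}(iii), there is a constant $d_1$ such that $\xi_0(x)\ge\eps^{-10}$ whenever $d(x)\ge d_1$. We claim that $\xi_0^3-c_0d\ge-c_0d_1$ on $\R$.

If not, this continuous function, which is positive off $I$, attains its minimum at a point $x_0$ with $d(x_0)>d_1+\xi_0(x_0)^3/c_0$. Lemma~\ref{lem:descent} applies there. Since $d$ is $1$-Lipschitz and $\xi+y^2/\xi>|y|$, it produces a smaller value, a contradiction.

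By~\eqref{eq:level}, the claim gives
\begin{equation}\label{eq:decay}
\int_{x-1}^{x+1}u^2\lesssim e^{-cd(x)^{2/3}},\qquad x\in I.
\end{equation}
The function $\psi-S$ and its derivative vanish at $m$, and $(\partial^2+\omega^2)(\psi-S)=-u\psi/4$. Integrating from $m$ shows that
\begin{equation}\label{eq:sine}
|\psi-S|+|\psi'-S'|\lesssim e^{-cd^{2/3}}\quad\text{on }I.
\end{equation}
Since $\delta_m(x)=x+2\psi'/\psi$ and $R(m)-r_m=u*\varphi$, the theorem follows on translating back to $[-m,m]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
\emph{Convergence of $a_m$.} Take $m_1,m_2\ge m$, and mark the corresponding objects, on $[0,2m_1]$ and $[0,2m_2]$, with subscripts $1$ and $2$. Let $L=\log^2m$, so that $e^{-cL^{2/3}}$ decays faster than any power of $m$. By~\eqref{eq:kkt}, $\int_{[0,2L]}(F_1-F_2)\,d\mu_2\ge0$. Fubini's theorem and~\eqref{eq:decay} then give $\int_{-\infty}^L(u_1-u_2)p_2\ge-O(m^{-3})$. With $q_i=\psi_i'/\psi_i$, we have the identity
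\[
\tfrac14(u_1-u_2)p_2=\{(q_2-q_1)p_2\}'-(q_2-q_1)^2p_2+(\omega_2^2-\omega_1^2)p_2.
\]
Hence
\[
(q_2-q_1)(L)\,p_2(L)+(\omega_2^2-\omega_1^2)\int_{-\infty}^Lp_2\ge-O(m^{-3}).
\]
Put $L_i=L+a_i$. By~\eqref{eq:sine},
\[
q_i(L)=\frac1{L_i}-\frac{\omega_i^2L_i}3+O(m^{-3}),\qquad p_2(L)=L_2^2\Bigl\{1+O\Bigl(\frac{L^2}{m^2}\Bigr)\Bigr\},\qquad\int_{-\infty}^Lp_2=\frac{L_2^3}3+O(1).
\]
On substitution the terms of order $L^3/m^2$ cancel, leaving $(a_1-a_2)\{1+o(1)\}\ge-O(m^{-2})$. The indices can be exchanged. So $a_m$ has a limit $a_\infty$, and $a_m=a_\infty+O(m^{-2})$.

\emph{The half-line limit.} By Lemma~\ref{lem:apriori}(ii), every sequence $m\to\infty$ has a subsequence along which $\mu$ converges vaguely. Then $p$ and its derivatives, $u$ and $F$ converge locally uniformly. The limit is a half-line solution. It satisfies~\eqref{eq:decay}, and~\eqref{eq:sine} with $S(x)=x+a_\infty$. For the rest of this proof, $\psi,u,F$ refer to such a limit.

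\emph{The variational formula.} The functional in~\eqref{eq:kappa} equals $\lim_{L\to\infty}\{2\chi(L)-L-\int_{-\infty}^L(\chi')^2\}$. If it is finite, then $\chi(x)=O(1+|x|)$, and $\int u\chi^2=\int F\,d\nu\ge0$. Integration by parts gives
\[
\int_{-\infty}^L(\chi')^2=\frac{\psi'(L)}{\psi(L)}\chi(L)^2+\frac14\int_{-\infty}^Lu\chi^2+\int_{-\infty}^L\Bigl(\chi'-\frac{\psi'}{\psi}\chi\Bigr)^2.
\]
The right side is at least $\chi(L)^2/(L+a_\infty)-o(1)\ge2\chi(L)-L-a_\infty-o(1)$, with equality up to $o(1)$ when $\chi=\psi$. So $\kappa=a_\infty$, and the supremum is attained. The upper bound on $\kappa$ is Lemma~\ref{lem:apriori}(i).

\emph{The strict lower bound.} The estimator $\delta(x)=x+2\psi'(x)/\psi(x)$ has risk $1-F\le1$ on $[0,\infty)$. Its bias satisfies $\beta(\theta)=2/(\theta+\kappa)+O(\theta^{-3})$ as $\theta\to\infty$. As $\delta$ is nonnegative and unbounded, it is not affine, so the Cram\'er--Rao inequality is strict: $(1+\beta')^2+\beta^2<1$ on $[0,\infty)$. Hence $\beta$ is decreasing, $0<\beta<1$, and $-\beta'>1-\sqrt{1-\beta^2}$.

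The function $\Psi(z)=(1+\sqrt{1-z^2})/z+\arcsin z$ has derivative $-1/(1-\sqrt{1-z^2})$. So $\Psi(\beta(\theta))-\theta$ is strictly increasing. It is at least $\Psi(1)=1+\pi/2$ at $\theta=0$, and it tends to $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:atoms}}

We begin with the lower bound.

\begin{proof}[Proof of the lower bound and of the bound on gaps]
Define $\mu_0$ by~\eqref{eq:mu0} with $\psi_0=S$, and let $d=d(\theta)$ exceed a large constant. Centre the measures at $\theta$ and divide them by $p(\theta)$. Then $\mu_0\ge1/2$ on $[-1,1]$. By~\eqref{eq:sine}, Lemma~\ref{lem:disc} applies with $T=cd^{1/3}$. It shows that $\mu$ gives positive mass to $[\theta-Cd^{-1/3},\theta+Cd^{-1/3}]$. Enlarging $C$ covers the remaining $\theta\in I$. Applying this to $\theta\in[m/2,m]$ gives $N(m)\gtrsim m^{4/3}$.
\end{proof}

The upper bound needs a point from which to start applying Lemma~\ref{lem:descent} with $\lambda>0$. The next lemma will supply one.

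\begin{lemma}\label{lem:noexp}
Every half-line limit from the proof of Theorem~\ref{thm:risk} satisfies $\int_0^\infty u^2e^{bx}dx=\infty$ for all $b>0$.
\end{lemma}

\begin{proof}
Suppose that $b_*=\sup\{b:\int_0^\infty u^2e^{bx}<\infty\}$ is positive. For a large parameter $L$ and a small $\tau>0$, put
\[
\begin{aligned}
\vartheta(x)&=(b_*+\tau)x-\tau x^2/L,&\ell(x)&=\{x/(100\tau)\}^{1/2}&&\text{if }b_*<\infty,\\
\vartheta(x)&=Lx,&\ell(x)&=x^{5/8}&&\text{if }b_*=\infty.
\end{aligned}
\]
Let $x_0$ maximize $P(x)=\int_{x-\ell(x)}^xu^2e^{\vartheta}$ over $x\ge1$. As $L\to\infty$, both $P(x_0)$ and $x_0$ tend to infinity. For finite $b_*$ this follows from the definition of $b_*$. For $b_*=\infty$ it holds because $u$ vanishes on no interval. If $b_*<\infty$, then $\vartheta(x)\le(b_*-\tau)x$ for $x\ge2L$. So $P$ is bounded on $[3L,\infty)$ uniformly in $L$, and $x_0\le3L$.

Set $b=\vartheta'(x_0)$, $\ell=\ell(x_0)$ and $e^{-\xi^2}=P(x_0)e^{-\vartheta(x_0)}$. If $b_*<\infty$, then $|b-b_*|\le5\tau$. In both cases
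\[
\vartheta(x_0+y)=\vartheta(x_0)+by-q\gamma y^2\qquad\text{for some }q\in[0,0.03].
\]
Hence $\|u\|_1^2\ge e^{-1-\xi^2}$. By maximality, $u^2e^\vartheta$ has mass at most $P(x_0)$ on each interval of length $\ell/2$ in $[x_0/2,\infty)$. Its total mass on $(-\infty,x_0/2]$ is $O(x_0P(x_0))$, and there $\gamma y^2\ge x_0^{3/4}/4$. So~\eqref{eq:D} holds for large $L$, with an absolute constant $D$.

Since $P(x_0)\ge1$, we have $\xi^2\le\vartheta(x_0)\le bx_0+\gamma x_0^2/8$. Also $e^{-\xi^2}\le\int_{x_0/2}^\infty u^2\le e^{-cx_0}$. Let $\tau\to0$, with $L\to\infty$ fast enough that $\ell\le x_0^{5/8}$. As $\kappa>1$, this contradicts Lemma~\ref{lem:key}(b).
\end{proof}

\begin{proof}[Proof of the upper bound]
It suffices to prove $N(m)=O(m^{4/3})$ along any sequence for which $\mu$ converges to a half-line limit. Write $u_\infty$ for the limit of $u$. Constants may now depend on this limit.

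\emph{Step 1: a starting point.} The function $U(x)=-\log\int_x^\infty u_\infty^2$ is increasing. It satisfies $U(x)\gtrsim x^{2/3}$ for large $x$ by~\eqref{eq:decay}, and $\liminf_kU(2^k)/2^k=0$ by Lemma~\ref{lem:noexp}. Consider the successive record minima of $U(2^k)/2^k$. They give a sequence of points $\bar x\to\infty$ along which $\zeta:=U(\bar x)^{1/2}$ satisfies
\[
\zeta\to\infty,\qquad\zeta^2=o(\bar x),\qquad U(2\bar x)\le2\zeta^2.
\]
Let $\lambda$ be the least multiple of $3\pi$ with $\lambda\bar x\ge20\zeta^3$, so that $\lambda=o(\zeta)$. By~\eqref{eq:decay}, at least half of $\int_{2\bar x}^\infty u_\infty^2$ comes from $x\le C\zeta^3$. So there is $x'\ge2\bar x$ with $\int_{x'}^{x'+1}u_\infty^2\ge2e^{-3\zeta^2}$.

Fix $\bar x$ far along this sequence, and with it $\zeta$, $\lambda$ and $x'$. For all large $m$, local convergence and~\eqref{eq:decay} give
\[
\int_{\bar x}^{3m/2}u^2\le2e^{-\zeta^2},\qquad\int_{x'}^{x'+1}u^2\ge e^{-3\zeta^2}.
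\]
For $\xi\in\{\zeta/2,2\zeta\}$, the exponent in~\eqref{eq:level} lies between $0.9\xi^2$ and $1.1\xi^2$. Therefore
\begin{equation}\label{eq:start}
\xi_\lambda\ge\zeta/2\ge\max(\eps^{-10},\lambda/\eps^2)\ \text{ on }[1.5\bar x,m],\qquad\xi_\lambda(x')\le2\zeta.
\end{equation}
Thus $G_\lambda(x')\le8\zeta^3-2\lambda\bar x\le-1.6\lambda\bar x$, while $G_\lambda(x)>-\lambda x$ for every $x$. Let $x_1$ minimize $G_\lambda$ on $(-\infty,x']$. Then $x_1>1.6\bar x$ and $G_\lambda(x_1)<0$.

\emph{Step 2: reaching the centre.} Suppose that $x_k\in[x_1,m]$ minimizes $G_\lambda$ on $(-\infty,x_k]$, and write $z_k=\xi_\lambda(x_k)$. Since $G_\lambda(x_k)<0$, we have $z_k^3<\lambda x_k$. By~\eqref{eq:start}, $d(x_k)=x_k\ge z_k^2/\eps^2$, and Lemma~\ref{lem:descent} applies. The point $x_k+y$ that it provides must have $y>0$, and $y\le5\eps x_k$. Let $x_{k+1}$ minimize $G_\lambda$ on $(-\infty,x_k+y]$. Then $\Delta_k:=x_{k+1}-x_k\in(0,y]$, and
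\[
G_\lambda(x_{k+1})\le G_\lambda(x_k)-c_0\bigl(z_k+\Delta_k^2/z_k\bigr).
\]
As $G_\lambda\ge-2\lambda m$ on $I$, the sequence passes $m$ after finitely many steps, and the total decrease is at most $2\lambda m$. Using $z_k\le(\lambda m)^{1/3}$, we obtain
\begin{equation}\label{eq:sum}
\sum_k\bigl(z_k^2+\Delta_k^2\bigr)\le\frac2{c_0}(\lambda m)^{4/3}.
\end{equation}

\emph{Step 3: counting zeros.} The real zeros of $u$ are zeros of the entire function
\[
W=-p^2u=2pp''-(p')^2+4\omega^2p^2.
\]
By~\eqref{eq:level}, there is a point $t_k$ within $z_k/\eps$ of $x_k$ at which $|W(t_k)|\ge p(t_k)^2e^{-2z_k^2}$. Put $\rho_k=\Delta_k+z_k/\eps$. By Lemma~\ref{lem:apriori}(ii), $|W|\le p(t_k)^2e^{C\rho_k^2}$ on the complex disc with centre $t_k$ and radius $2\rho_k$. Jensen's formula therefore bounds the number of zeros of $W$ in $[x_k,x_{k+1}]$ by $C(z_k^2+\Delta_k^2)$.

The same argument centred at $-2$, where $|W|\ge2p(-2)^2\gtrsim1$, gives $O(1)$ zeros in $[-2,x_1]$. There are none to the left of $-2$. By~\eqref{eq:sum} and symmetry about $m$, the function $u$ has $O(m^{4/3})$ real zeros.

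Finally, Gaussian convolution is variation diminishing: the number of real zeros of $u*\varphi$ is at most the number of sign changes of $u$ \citep{karlin}. Every atom of $\mu$ is a zero of $F=u*\varphi$, so $N(m)=O(m^{4/3})$.
\end{proof}

\end{document}
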